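# Learning channel access policies that never exceed capacity: fractional quantization and the price of reliability in the mean-field regime

Claude

*Autonomous unpublished manuscript*

## Abstract

When many sensors share a collision channel, an access policy learned from data may overload it. Existing designs back off from capacity to make this unlikely. We ask whether it can be made impossible, and at what cost in estimation error. We work in the mean-field regime, with iid observations from a smooth positive density of finite variance, and let different sensors use different rules known to the receiver.

Overload can be ruled out at every sample size. If a fraction $\kappa$ of the sensors may transmit, the optimal error is then $1-\kappa$ times the value of the linear programming relaxation of $k$-means with $k=1/(1-\kappa)$. We express this value through ordinary quantizers when the data are scalar or $\kappa\le 1/2$. For log-concave densities it is within an absolute constant factor of the optimum for a known density, in every dimension and at every capacity.

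More generally, one Lagrangian formula gives the optimal error for $M$ samples and any overload probability $\eta$. We prove a converse and give an algorithm whose remainders vanish uniformly in $\eta$. For sub-Gaussian data in fixed dimension, they are of order $M^{-1/2}$ up to logarithms.

## 1. Introduction

Large sensor networks save bandwidth by letting each device decide whether its measurement is worth sending. Over a collision channel these decisions are tightly coupled, because every packet is lost if too many devices transmit. When the decision rule is learned from data, one unrepresentative training set can therefore disable the network for as long as the rule is deployed.

Vasconcelos (2021) formulated this problem in the mean-field regime, where at most a fraction $\kappa$ of the sensors may transmit. In that design, every sensor stays silent on the same ball, which is fitted to a kernel density estimate. With $M$ samples in dimension $d$ and a capacity back-off $\delta$, the stated probability of overload is $O(\delta^{-1}M^{-2/(d+4)})$. The paper likens this to coding below Shannon capacity. We ask the corresponding zero-error question: *can a learned policy have overload probability exactly zero, and how well can it estimate?*

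A common threshold achieves this only by never transmitting. A fixed schedule achieves it but ignores the observations. There is a better option. Take scalar data and $\kappa=1/2$. Let half of the sensors transmit their positive observations, and the other half their nonpositive ones. The load is $1/2$ under every distribution, yet silence reveals a sign. For standard Gaussian data the error is $1/2-1/\pi\approx0.18$, against $0.5$ for the schedule. We show that this policy is optimal and find its counterpart for general densities and capacities. We then determine the whole trade-off between error and overload probability.

Remote estimation over collision channels was studied by Vasconcelos and Martins (2017) and Zhang et al. (2020). The value of informative silence is well known; see Molin and Hirche (2012) and Gao et al. (2018). Calibrating a threshold by order statistics already makes overload exponentially unlikely (Wilks, 1941; Vovk, 2012). However, Proposition 6 shows that no method based on a common threshold is useful once $\eta\ll(1-\kappa)^M$.

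In data-driven optimization, Van Parys et al. (2021) showed that relative entropy balls are asymptotically optimal for exponential guarantees. For finitely many scenarios, Bennouna and Van Parys (2021) showed that superexponential guarantees force worst-case robustness. Our trade-off follows the same principle. Here it is proved over an infinite-dimensional policy space, at finite sample size, and uniformly in the confidence level.

The quantity that appears at $\eta=0$ is the usual clustering relaxation (Charikar et al., 2002), with squared distances and unrestricted centers. Elkayam and Feder (2020) obtained it, together with a variational form, as a lower bound in one-shot source coding. Gou and Long (2026) use a dual bound of this type for the three-point Gaussian quantizer. In our problem the relaxation is the exact operational optimum, whether or not any quantizer attains it.

## 2. Problem setup

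Let $\mathcal F$ be the set of smooth positive densities on $\mathbb R^d$ with finite second moment. Each of $n$ agents observes an independent copy of $X\sim f\in\mathcal F$. If at most $\kappa n$ agents transmit, all packets are received. Otherwise none is. Throughout,
$$\kappa\in(0,1),\qquad q=1-\kappa,\qquad \sigma^2=\mathbf E\|X-\mathbf EX\|^2 .$$

A *policy* $\pi$ assigns each agent an independent random type $\omega$. The type is independent of the observations and known to the receiver. An agent of type $\omega$ transmits when $\gamma_\omega(X)=1$, and is estimated by $\theta_\omega\in\mathbb R^d$ when $\gamma_\omega(X)=0$. The *access profile* and the normalized mean-squared error (NMSE) are
$$\varphi_\pi(x)=\mathbf P(\gamma_\omega(x)=1),\qquad \mathcal J_f(\pi)=\mathbf E\big[\|X-\theta_\omega\|^2(1-\gamma_\omega(X))\big].$$
The *load* is $\int\varphi_\pi f$, and *overload* means that the load exceeds $\kappa$. With a single type, this is the model of Vasconcelos (2021).

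These quantities describe the limit $n\to\infty$. Suppose the load is at most $\kappa$, and *mute* an arbitrarily small random fraction of the agents, so that they never transmit. By the law of large numbers the collision probability tends to zero, and the limiting error can be made arbitrarily close to $\mathcal J_f(\pi)$. Under overload, the collision probability tends to one. All guarantees below concern this limit.

A *learner* maps iid samples $X_1,\dots,X_M$ to a policy $\hat\pi$, measurably and possibly at random. It is *$\eta$-safe* if
$$\mathbf P_g\Big(\int\varphi_{\hat\pi}\,g>\kappa\Big)\le\eta\qquad\text{for every }g\in\mathcal F,$$
where the samples have density $g$ under $\mathbf P_g$.

The following policies are central. Let $\nu$ be a probability measure on $\mathbb R^d$, and let $v_x$ be the quantile function of $\|x-\theta\|^2$ for $\theta\sim\nu$. In the *rank policy* of $\nu$, each agent draws its estimate $\theta\sim\nu$. It stays silent when its own estimate is among the fraction $q$ of estimates closest to its observation. Precisely, it is silent if $\|x-\theta\|^2<v_x(q)$ and transmits if $\|x-\theta\|^2>v_x(q)$. Ties are randomized so that $\varphi(x)=\kappa$ for every $x$. Its NMSE is $\mathbf E\ell_\nu(X)$, where
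$$\ell_\nu(x)=\int_0^qv_x(u)\,du=\min\Big\{\int\|x-\theta\|^2\,d\nu'(\theta):\ 0\le\nu'\le\nu,\ \nu'(\mathbb R^d)=q\Big\}.\tag{1}$$
The function $\ell_\nu/q$ is the squared distance to a measure of Chazal et al. (2011).

**Theorem 1.** *A learner is $0$-safe if and only if, almost surely, $\varphi_{\hat\pi}\le\kappa$ almost everywhere. Moreover,*
$$\inf\{\mathcal J_f(\pi):\varphi_\pi\le\kappa\text{ a.e.}\}=\inf_\nu\mathbf E\,\ell_\nu(X).\tag{2}$$

*Proof.* Sufficiency is immediate. For necessity, the laws $\mathbf P_g$, $g\in\mathcal F$, all have the same null sets. Hence, almost surely, $\int\varphi_{\hat\pi}g\le\kappa$ simultaneously for all $g=\mathcal N(y,I/j)$ with $y\in\mathbb Q^d$ and $j\in\mathbb N$. By continuity this holds for all $y\in\mathbb R^d$. Letting $j\to\infty$ gives $\varphi_{\hat\pi}\le\kappa$ a.e.

Now suppose $\varphi_\pi\le\kappa$ a.e., and let $\nu$ be the law of $\theta_\omega$. For almost every $x$, the estimates of the silent types form a submeasure of $\nu$ with mass at least $q$. So (1) gives $\mathcal J_f(\pi)\ge\mathbf E\ell_\nu(X)$. The rank policy of $\nu$ attains this value. ∎

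**Remark.** The measure $\nu/q$ opens a total mass $k=1/q$ of centers, and (1) assigns each point to the nearest unit of that mass. Thus (2) is $q$ times the linear programming relaxation of $k$-means. Also, the decisions under a rank policy are iid Bernoulli$(\kappa)$ conditionally on any observations. Its load is therefore unaffected by distribution shift or by correlation among the sensors.

## 3. Solving the optimization problem

We replace the scalar multiplier in the Lagrangian of Vasconcelos (2021) by a function. A *price* is a measurable function $\Lambda$ on $\mathbb R^d$ that is bounded between two positive constants. Inside expectations, functions are evaluated at $X$. Define
$$H(\Lambda)=\inf_\theta\mathbf E\min\{\|X-\theta\|^2,\Lambda\}-\kappa\,\mathbf E\Lambda=q\,\mathbf E\Lambda-\sup_\theta\mathbf E\big(\Lambda-\|X-\theta\|^2\big)_+.\tag{3}$$
This functional is $1$-Lipschitz in $L^1(f)$. Write $G(Y)=\exp\mathbf E\log Y$ for the geometric mean. For $r\in[0,\infty]$, let
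$$\mathcal J^\star(r)=\sup_{\Lambda\in\mathcal P_r}H(\Lambda),\qquad \mathcal P_r=\{\text{prices }\Lambda:\ \mathbf E\Lambda\le e^rG(\Lambda)\}.\tag{4}$$
The set $\mathcal P_0$ consists of the a.e. constant prices, and $\mathcal P_\infty$ contains all prices. Section 5 shows that $\mathcal J^\star(r)$ is the optimal NMSE at overload probability $e^{-Mr}$.

For $\gamma\in\{0,1\}$ we have $\min\{D,\Lambda\}\le(1-\gamma)D+\gamma\Lambda$. Averaging over types gives, for every policy and price,
$$\mathcal J_f(\pi)+\mathbf E[\Lambda(\varphi_\pi-\kappa)]\ge H(\Lambda).\tag{5}$$

For the reverse inequality we discretize. Fix $R>0$ and $\delta\in(0,1)$. Let $\bar x$ be the projection of $x$ onto the centered ball of radius $R$. Let $\Theta$ be a $\delta R$-net inside this ball with $|\Theta|\le(3/\delta)^d$. Put
$$K=4R^2,\qquad D_\theta(x)=\|\bar x-\theta\|^2\le K,\qquad T(R)=2\,\mathbf E\big[\|X\|^2\mathbf 1(\|X\|>R)\big].$$
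A policy with estimates in $\Theta$ has *clipped loss* $c_\pi(x)=\mathbf E_\omega[D_{\theta_\omega}(x)(1-\gamma_\omega(x))]$. For $\|x\|>R$, the triangle inequality gives $\|x-\theta\|^2-D_\theta(x)\le(\|x\|-R)(\|x\|+3R)\le2\|x\|^2$. Hence
$$\mathcal J_f(\pi)\le\mathbf Ec_\pi+T(R).\tag{6}$$

The next result produces a nearly optimal policy, with a certificate that can be tested on data. The form of the certificate is familiar from relative entropy duality (Honda and Takemura, 2010; Van Parys et al., 2021).

**Proposition 2.** *For each $r\in[0,\infty]$ there are a policy with estimates in $\Theta$, profile $\varphi^*$ and clipped loss $c^*$, and a number $\alpha^*\in(\operatorname{ess\,sup}\varphi^*,\,1+1/\delta]$, such that*
$$\mathbf Ec^*\le\mathcal J^\star(r)+K\delta,\qquad \alpha^*-e^{-r}G(\alpha^*-\varphi^*)\le\kappa+\delta.\tag{7}$$
*Furthermore, $\mathcal J^\star(\infty)=\inf_\nu\mathbf E\ell_\nu(X)$.*

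*Proof.* Describe a policy by a probability vector $w$ on $\Theta$ and functions $0\le t_\theta(x)\le w_\theta$. An agent draws $\theta\sim w$ and a uniform $u\in(0,1)$, and transmits if $uw_\theta<t_\theta(x)$. Then $\varphi=\sum_\theta t_\theta$ and $c=\sum_\theta(w_\theta-t_\theta)D_\theta$.

The pairs $(w,t)$ form a convex weak\* compact set. The set $\mathcal P_r$ is a convex cone, because $G$ is concave and homogeneous. The Lagrangian $\mathbf Ec+\mathbf E[\Lambda(\varphi-\kappa)]$ is affine and continuous in each argument. By Sion's minimax theorem,
$$\min_{w,t}\sup_{\Lambda\in\mathcal P_r}\big\{\mathbf Ec+\mathbf E[\Lambda(\varphi-\kappa)]\big\}=\sup_{\Lambda\in\mathcal P_r}\Big\{\min_{\theta\in\Theta}\mathbf E\min\{D_\theta,\Lambda\}-\kappa\mathbf E\Lambda\Big\}\le\mathcal J^\star(r)+K\delta .$$
For the last step, any $\theta\in\mathbb R^d$ has a net point $\theta'$ within $\delta R$ of $\bar\theta$, and then $D_{\theta'}(x)\le\|x-\theta\|^2+K\delta$.

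Take a minimizer. Scaling $\Lambda$ to zero gives the first part of (7). Scaling it to infinity gives
$$\mathbf E[\Lambda\varphi^*]\le\kappa\,\mathbf E\Lambda\qquad\text{for all }\Lambda\in\mathcal P_r.\tag{8}$$
When $r=\infty$, (8) extends to all bounded $\Lambda\ge0$, so $\varphi^*\le\kappa$ a.e. Apply (2) and (6), and let $\delta\to0$ and then $R\to\infty$. This gives $\inf_\nu\mathbf E\ell_\nu\le\mathcal J^\star(\infty)$. The opposite inequality is (5) applied to rank policies.

It remains to find $\alpha^*$. Let $a^*=\operatorname{ess\,sup}\varphi^*$. For $\alpha>a^*$, put $Y=\alpha-\varphi^*$ and $\beta(\alpha)=e^{-r}G(Y)\,\mathbf E[1/Y]$. The function $\beta$ is continuous.

Suppose $\beta(\alpha)\le1$. With $A=\{\varphi^*>a^*-\varepsilon\}$, the function
$$\Lambda=\frac{e^{-r}G(Y)}{Y}+(1-\beta(\alpha))\frac{\mathbf 1_A}{\mathbf P(X\in A)}$$
has $\mathbf E\Lambda=1$ and $G(\Lambda)\ge e^{-r}$, so it satisfies (8). Use $\mathbf E[\Lambda\varphi^*]=\alpha-\mathbf E[\Lambda Y]$ and let $\varepsilon\downarrow0$ to obtain
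$$\alpha-e^{-r}G(Y)\le\kappa+(1-\beta(\alpha))(\alpha-a^*).$$

Set $\alpha_0=a^*+\delta$ and $\alpha_1=1+1/\delta$. If $\beta(\alpha_0)\le1$, take $\alpha^*=\alpha_0$. If $\beta(\alpha_0)>1\ge\beta(\alpha_1)$, take a point between them where $\beta=1$. In the remaining case $\beta(\alpha_1)>1$, and at $\alpha=\alpha_1$ we have
$$\alpha_1-e^{-r}G(Y)<\alpha_1-\frac1{\mathbf E[1/Y]}=\frac{\mathbf E[\varphi^*/Y]}{\mathbf E[1/Y]}\le\frac{\alpha_1}{\alpha_1-1}\mathbf E\varphi^*\le(1+\delta)\kappa .$$
The last step is (8) with $\Lambda=1$. ∎

### 3.1 Exact solutions without overload

For an integer $k\ge1$, let $Q(k)=\inf_{|C|\le k}\mathbf E\min_{c\in C}\|X-c\|^2$ be the optimal quantization error. Extend $Q$ to real $k\ge1$ by linear interpolation. Let $V_d$ be the volume of the unit ball, and put $c_d=\frac d{d+2}V_d^{-2/d}$.

**Theorem 3.** *Let $f\in\mathcal F$.*

*(a) We have $\mathcal J^\star(\infty)\le q\,Q(1/q)$. Equality holds if $\kappa\le1/2$, in any dimension. It also holds for every $\kappa$ if $d=1$.*

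*(b) Suppose $f$ is bounded and $\mathbf E\|X\|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$. Let $Z=\int f^{d/(d+2)}$. Then, as $\kappa\to1$,*
$$\mathcal J^\star(\infty)\sim c_d\,Z^{1+2/d}\,q^{1+2/d},\qquad \mathcal J^\star(0)\sim c_d\,\|f\|_\infty^{-2/d}\,q^{1+2/d}.$$

The discrete analogue of the case $d=1$ is folklore in location theory. Part (b) parallels Zador's theorem (Graf and Luschgy, 2000). Here the constant is that of the ball in every dimension, because the silent regions need not tile space.

*Proof.* (a) Write $1/q=(1-t)j+t(j+1)$, with $j$ an integer and $t\in[0,1)$. Take codebooks of sizes $j$ and $j+1$. Let $\nu$ give mass $q(1-t)$ to each point of the first and $qt$ to each point of the second. In (1), let $\nu'$ retain the nearest point of each codebook. This proves the upper bound.

For the lower bound when $\kappa\le1/2$, assume $\mathbf EX=0$ and fix a rank policy. Consider a type with silent set $S$. Put $p=\mathbf P(X\in S)$ and $m=\mathbf E[X\mathbf 1_S]$. If $0<p<1$, its error is at least $\mathbf E[\|X\|^2\mathbf 1_S]-\|m\|^2/p$. Quantizing $S$ and its complement to their centroids shows that
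$$Q(2)\le Q(1)-\frac{\|m\|^2}{p(1-p)}.$$
So the error of this type is at least $\mathbf E[\|X\|^2\mathbf 1_S]-(1-p)(Q(1)-Q(2))$. This also holds for $p\in\{0,1\}$. Every $x$ lies in $S$ for a fraction $q$ of the types, so averaging gives
$$\mathbf E\ell_\nu(X)\ge q\,Q(1)-\kappa\,(Q(1)-Q(2)).$$
When $1/q\le2$, the right side equals $qQ(1/q)$.

Now let $d=1$, and let $F^{-1}$ be the quantile function of $\nu$. The sublevel sets of $u\mapsto|x-F^{-1}(u)|$ are intervals. Hence $\ell_\nu(x)=\int_{I_x}|x-F^{-1}(u)|^2du$ for some interval $I_x\subset(0,1)$ of length $q$. Draw $U$ uniformly from $(0,q)$ and form the codebook
$$C=\{F^{-1}(U+iq):\ i=0,1,\dots,\ \ U+iq<1\}.$$
Almost surely exactly one of the numbers $U+iq$ lies in $I_x$, and it is uniformly distributed there. Thus $\mathbf E_U\min_{c\in C}|x-c|^2\le\ell_\nu(x)/q$. The number of indices $i$ is $\lfloor1/q\rfloor$ or $\lceil1/q\rceil$, with mean $1/q$. Therefore $Q(1/q)\le\mathbf E\ell_\nu(X)/q$.

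(b) Hölder's inequality and the moment assumption give $Z<\infty$. For the lower bounds we use (3) and the identity
$$\int(t^2-\|y\|^2)_+\,dy=\frac{2V_d}{d+2}\,t^{d+2}.$$
Fix a closed ball $B$, and let $Z_B=\int_Bf^{d/(d+2)}$. Take $\Lambda=t^2f^{-2/(d+2)}\mathbf 1_B$, which is a uniform limit of prices. Only points of $B$ within $O(t)$ of $\theta$ contribute to the last term of (3). On these points $f$ is constant up to a factor $1+o(1)$, uniformly in $\theta$. So, as $t\to0$,
$$\mathcal J^\star(\infty)\ge qt^2Z_B-(1+o(1))\frac{2V_d}{d+2}\,t^{d+2}.$$
Choose $t^d=qZ_B/V_d$, let $q\to0$, and then let $B$ increase to $\mathbb R^d$. For $\mathcal J^\star(0)$, use instead the constant price $t^2$ with $t^d=q/(V_d\|f\|_\infty)$.

For the upper bound on $\mathcal J^\star(0)$, let all agents be silent on the ball of probability $q$ centered at a point $y$. The error is asymptotic to $c_df(y)^{-2/d}q^{1+2/d}$. Apply (5) with constant prices, and optimize over $y$.

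For $\mathcal J^\star(\infty)$, fix $b\in(0,1)$. Let $\nu$ have density $h=(1-b)f^{d/(d+2)}/Z+bh_0$, where $h_0$ is the density proportional to $(1+\|x\|)^{-d(1+\varepsilon/2)}$. Since $h$ is continuous and positive,
$$q^{-1-2/d}\ell_\nu(x)\to c_dh(x)^{-2/d}\qquad\text{for every }x.$$
To dominate this convergence, put $\varrho=Cq^{1/d}(1+\|x\|)^{1+\varepsilon/2}$, with $C$ large. For all small $q$, the ball of radius $\varrho$ about $x$ has $\nu$-mass at least $q$. If $\varrho\le1+\|x\|$, this follows from $h\ge bh_0$. Otherwise the ball contains the centered unit ball. Thus $q^{-1-2/d}\ell_\nu(x)\le C^2(1+\|x\|)^{2+\varepsilon}$.

By dominated convergence, $q^{-1-2/d}\mathbf E\ell_\nu$ tends to $c_d\int fh^{-2/d}\le c_d(1-b)^{-2/d}Z^{1+2/d}$. Let $b\to0$. ∎

### 3.2 The price of ruling out overload

The ratio $\mathcal J^\star(\infty)/\mathcal J^\star(0)$ is unbounded over $\mathcal F$ and $\kappa$. To see this, apply Theorem 3(b) to $\frac12\mathcal N(0,I)+\frac12\mathcal N(0,t^2I)$ with $t$ small. For log-concave densities the ratio is bounded.

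**Theorem 4.** *There is an absolute constant $C$ such that $\mathcal J^\star(\infty)\le C\,\mathcal J^\star(0)$ for every dimension $d$, every $\kappa\in(0,1)$ and every log-concave $f\in\mathcal F$.*

We use two published results, together with the fact that marginals of log-concave densities are log-concave.

* **Slicing theorem** (Klartag and Lehec, 2024, combined with Fradelizi, 1997). There is an absolute constant $L$ such that every log-concave density $p$ on $\mathbb R^k$ satisfies $\|p\|_\infty\le L^k(\det\operatorname{Cov}p)^{-1/2}$.
* **Pierce's lemma** (in the form of Luschgy and Pagès, 2008). There is an absolute constant $C_0$ such that, for every $k\ge1$, the optimal $k$-point mean-squared quantization error of a real variable $Y$ is at most $C_0(\mathbf E|Y|^3)^{2/3}k^{-2}$. For log-concave $Y$, centering and Borell's moment comparison turn this into $C_1\operatorname{Var}(Y)k^{-2}$, with an absolute $C_1\ge1$.

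For isotropic measures, the link between slicing and small-ball estimates is known (Dafnis and Paouris, 2010; Bizeul, 2025; Brazitikos and Milman, 2026). We handle a general covariance by selecting coordinates at random.

*Proof.* Rotate so that the coordinates $X^{(i)}$ are uncorrelated, with variances $\sigma_i^2$. Choose the reverse water-filling level $\lambda$, and define $I$ and $W$, by
$$\prod_{i\in I}\frac{\sqrt\lambda}{\sigma_i}=q,\qquad I=\{i:\sigma_i^2>\lambda\},\qquad W=\sum_{i=1}^d\min\{\lambda,\sigma_i^2\}.$$
We prove that
$$\frac{qW}{2\pi eL^2}\le\mathcal J^\star(0)\le\mathcal J^\star(\infty)\le4C_1qW.$$

For the upper bound, quantize each coordinate $i\in I$ with $\lfloor\sigma_i/\sqrt\lambda\rfloor\ge\sigma_i/(2\sqrt\lambda)$ points. Quantize every other coordinate to its mean. The product codebook has at most $1/q$ points and error at most $4C_1W$. Now apply Theorem 3(a).

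For the lower bound, fix $\theta$. For $b\in[0,\infty)^d$, define
$$\Phi(b)=\log\mathbf E\exp\Big(-\tfrac12\sum_ib_i(X^{(i)}-\theta_i)^2\Big).$$
This function is convex by Hölder's inequality. Apply the slicing theorem to the marginal on $\{i:b_i>0\}$ and integrate the Gaussian factor. This gives
$$\Phi(b)\le\sum_{i:\,b_i>0}\log\frac{L\sqrt{2\pi/b_i}}{\sigma_i}.$$

Put $s=\lambda/(2\pi eL^2)$ and choose $b$ at random as follows. For $i\in I$, let $b_i=1/s$. For $i\notin I$, let $b_i=\lambda/(s\sigma_i^2)$ with probability $\sigma_i^2/\lambda$, and $b_i=0$ otherwise. Every $b_i$ has mean $1/s$. In the sum above, each $i\in I$ contributes $\log(\sqrt\lambda/\sigma_i)-\frac12$, and each selected $i\notin I$ contributes $-\frac12$. Jensen's inequality yields
$$\mathbf E\,e^{-\|X-\theta\|^2/(2s)}\le q\,e^{-W/(2\lambda)}.$$

Take the constant price $\Lambda=s(2+W/\lambda)$. Since $y_+\le2s\,e^{y/(2s)-1}$ for all real $y$, we get $\mathbf E(\Lambda-\|X-\theta\|^2)_+\le2sq$ for every $\theta$. By (3), $H(\Lambda)\ge qsW/\lambda=qW/(2\pi eL^2)$. ∎

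## 4. Data-driven algorithm

Splitting the data between design and certification would change the exponent $M^{-1}\log(1/\eta)$. We therefore use each sample twice: first to test the current policy, and then to update it. The output assigns each of the $M$ successive policies to an equal share of the agents.

The updates follow the primal-dual approach to long-term constraints (Mahdavi et al., 2012). The certificate is a betting martingale, as in Waudby-Smith and Ramdas (2024).

Assume $M\ge4/\kappa^2$. Use the discretization of Section 3, with
$$\delta=M^{-1/2},\qquad N=2M,\qquad\zeta=(\eta/N)^{1/M},\qquad\bar\mu=K/\kappa,\qquad\Psi=\log(4M).$$
There is one run for each $\alpha\in\{\delta,2\delta,\dots,N\delta\}$. For that run, define
$$a=\min\{1,\alpha-\delta\},\qquad\psi(p)=\alpha\log\frac{\alpha}{\alpha-p}\quad(0\le p\le a),\qquad\kappa_\alpha(y)=\alpha\big(1-\zeta e^{-y/\alpha}\big).$$
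Treating $\alpha\le2$ and $\alpha>2$ separately shows that $0\le\psi\le\Psi$. On $[0,\infty)$, the function $\kappa_\alpha$ is positive, nondecreasing and $1$-Lipschitz.

The *budget* of the run is $B=\max\{y\in[0,\Psi]:\kappa_\alpha(y)\le\kappa\}$. The run is skipped if this set is empty. The run $\alpha=\delta$ is never skipped.

**Algorithm 1 (Safe learning of a channel access policy).**

1. **Initialization.** In each run, let $w_1$ be uniform on $\Theta$, and let $\mu_1=0$.

2. **Iteration.** In each run, for $m=1,\dots,M$:

   a. Let $p_m(\lambda)$ be the minimizer of $\mu_m\psi(p)-\lambda p$ over $[0,a]$, taking $p_m\equiv a$ if $\mu_m=0$. Set
   $$\Lambda_m(x)=\min\big\{\lambda\ge0:\ w_m\{\theta:D_\theta(x)>\lambda\}\le p_m(\lambda)\big\},\qquad\varphi_m(x)=p_m(\Lambda_m(x)).$$

   b. Let $\pi_m$ draw $\theta\sim w_m$, transmit if $D_\theta(x)>\Lambda_m(x)$, and stay silent if $D_\theta(x)<\Lambda_m(x)$. Randomize ties so that its profile is $\varphi_m$. Denote its clipped loss by $c_m$.

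   c. Observe $X_m$, and put $l_m(\theta)=\min\{D_\theta(X_m),\Lambda_m(X_m)\}$ and $\psi_m=\psi(\varphi_m(X_m))$. Update
   $$w_{m+1}(\theta)\propto w_m(\theta)\exp\Big(-\delta\sqrt{8\log|\Theta|}\;\frac{l_m(\theta)}K\Big),\qquad\mu_{m+1}=\operatorname{proj}_{[0,\bar\mu]}\Big(\mu_m+\frac{\bar\mu\delta}\Psi(\psi_m-B)\Big).$$

3. **Selection.** With $\bar\psi=\frac1M\sum_m\psi_m$, choose the run with the smallest score
$$S_\alpha=\frac1M\sum_mc_m(X_m)+\bar\mu\,(\bar\psi-B)_+.$$

4. **Output.** Each agent uses a uniformly chosen $\pi_m$ from that run. It is muted, keeping its estimate, with probability $(1-\kappa/\kappa_\alpha(\bar\psi))_+$.

Step 2b is well defined. The function $p_m$ is continuous and nondecreasing, so the minimum in step 2a exists and satisfies
$$w_m\{D_\theta(x)>\Lambda_m(x)\}\le\varphi_m(x)\le w_m\{D_\theta(x)\ge\Lambda_m(x)\}.$$
The number of operations is polynomial in $M$ for fixed $d$, but exponential in $d$.

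## 5. Sample complexity analysis

**Theorem 5 (Optimal error at every overload probability).** *Let $f\in\mathcal F$, $\eta\in[0,1]$ and $r=M^{-1}\log(1/\eta)\in[0,\infty]$.*

*(a) For every $\eta$-safe learner and every $\tau\in(0,1)$,*
$$\mathbf P_f\Big(\mathcal J_f(\hat\pi)<\mathcal J^\star(r)-\frac{2\sigma^2\tau}\kappa\Big)\le\eta+2\exp\Big(-\frac{M\tau^2}{20+10\log(1/\tau)}\Big).$$
*If $\eta=0$, then $\mathcal J_f(\hat\pi)\ge\mathcal J^\star(\infty)$ almost surely.*

*(b) For $M\ge4/\kappa^2$ and every $R>0$, Algorithm 1 is $\eta$-safe and satisfies*
$$\mathbf E\,\mathcal J_f(\hat\pi)\le\mathcal J^\star(r)+\frac{4R^2}{\sqrt M}\Big(\sqrt{d\log M}+\frac{9\log M}\kappa\Big)+T(R).$$

*Proof of (a).* The case $\eta=0$ follows from Theorem 1 and Proposition 2, so assume $r<\infty$.

First, safety extends from $\mathcal F$ to every density $g$. Choose $g_j\in\mathcal F$ with $\varepsilon_j=\|g-g_j\|_1\to0$. Then $\mathbf P_g(\int\varphi_{\hat\pi}g>\kappa+\varepsilon_j)\le\eta+M\varepsilon_j$, and Fatou's lemma applies.

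It suffices to prove the bound with $H(\Lambda)$ in place of $\mathcal J^\star(r)$, for each $\Lambda\in\mathcal P_r$ with $H(\Lambda)>0$. For such a price, (3) gives $\lambda:=\mathbf E\Lambda\le\sigma^2/\kappa$. Put
$$\rho=\Lambda/\lambda,\qquad\varepsilon=\min\Big\{1,\frac\tau{\min\{1,\sqrt r\}}\Big\},\qquad\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon,\qquad g=\rho_\varepsilon f,$$
with $\varepsilon=1$ if $r=0$. Since $-\mathbf E\log\rho\le r$, Pinsker's inequality gives $\mathbf E|\rho-1|\le\min\{2,\sqrt{2r}\}$. Hence $H(\lambda\rho_\varepsilon)\ge H(\Lambda)-2\sigma^2\tau/\kappa$.

It remains to bound the probability of $A=\{\mathcal J_f(\hat\pi)<H(\lambda\rho_\varepsilon)\}$. On $A$, inequality (5) forces $\int\varphi_{\hat\pi}g>\kappa$. In words, every policy that is too good under $f$ overloads the channel under the single alternative $g$. So $\mathbf P_g(A)\le\eta$. If $\varepsilon=1$, then $g=f$ and we are done.

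Otherwise $\varepsilon\ge\tau$ and $\varepsilon^2r\ge\tau^2$. Let $Z_m=-\log\rho_\varepsilon(X_m)$ and $z_0=\log(1/\tau)$. Under $f$,
$$Z_m\le z_0,\qquad\mathbf EZ_m\le(1-\varepsilon)r,\qquad\mathbf Ee^{-Z_m}=1.$$
The elementary bound $e^{-z}-1+z\ge z^2/(2+z_+)$ then gives $\mathbf EZ_m^2\le(2+z_0)r$. A change of measure and Bernstein's inequality for variables bounded above yield
$$\begin{aligned}\mathbf P_f(A)&\le e^{(1-\varepsilon/2)Mr}\,\mathbf P_g(A)+\mathbf P_f\Big(\sum_mZ_m>(1-\varepsilon/2)Mr\Big)\\&\le e^{-\varepsilon Mr/2}+\exp\Big(-\frac{\varepsilon^2Mr}{8(2+z_0)+4z_0/3}\Big).\end{aligned}$$
Each term is at most $\exp(-M\tau^2/(20+10z_0))$. ∎

*Proof of (b).* We prove safety, construct a comparison policy, bound the score of one run, and pass to the selected run.

*Safety.* Let the data have density $g$, and fix a run. The load $L_m=\int\varphi_mg\le\alpha-\delta$ depends only on $X_1,\dots,X_{m-1}$. Therefore
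$$\Pi=\prod_{m=1}^M\frac{\alpha-\varphi_m(X_m)}{\alpha-L_m}$$
has mean one. By definition,
$$\kappa_\alpha(\bar\psi)=\alpha-\zeta\prod_m(\alpha-\varphi_m(X_m))^{1/M}.$$
Suppose that $\frac1M\sum_mL_m>\kappa_\alpha(\bar\psi)$. If $\eta=0$ this is impossible, because then $\kappa_\alpha\equiv\alpha$. If $\eta>0$, the arithmetic–geometric mean inequality gives $\Pi>\zeta^{-M}=N/\eta$. By Markov's inequality this has probability at most $\eta/N$.

So, with probability at least $1-\eta$, every run has average load at most its own $\kappa_\alpha(\bar\psi)$. Step 4 then brings the load down to at most $\kappa$.

*A comparison policy.* Take $\varphi^*$, $c^*$ and $\alpha^*$ from Proposition 2. We have $e^{-r}-\zeta\le\delta^2\log N$ and $G(\alpha^*-\varphi^*)\le2/\delta$. Hence
$$\alpha^*-\zeta G(\alpha^*-\varphi^*)\le\kappa+\delta+2\delta\log N.$$
Let $b=(\kappa-2\delta)/(\kappa+\delta+2\delta\log N)\in[0,1)$, and mute each agent with probability $1-b$. The resulting policy has profile $\varphi^\circ=b\varphi^*$. Its clipped loss $c^\circ$ satisfies
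$$\mathbf Ec^\circ\le\mathbf Ec^*+K(1-b)\le\mathcal J^\star(r)+K\delta+K\delta\,\frac{3+2\log N}{\kappa}.\tag{9}$$

Let $\alpha$ be the multiple of $\delta$ in $[b\alpha^*+\delta,\,b\alpha^*+2\delta)$. It is at most $N\delta$, because $\delta\le1/2$. For this run, $\varphi^\circ\le a$ a.e., and
$$\kappa_\alpha\big(\mathbf E\psi(\varphi^\circ)\big)=\alpha-\zeta G(\alpha-\varphi^\circ)\le2\delta+b\big(\alpha^*-\zeta G(\alpha^*-\varphi^*)\big)\le\kappa .$$
So the run is not skipped, and $\mathbf E\psi(\varphi^\circ)\le B$.

*The score of this run.* In the sums below, the functions in the $m$-th term are evaluated at $X_m$. By step 2b, $c_m+\Lambda_m\varphi_m=\sum_\theta w_m(\theta)l_m(\theta)$.

For losses in $[0,K]$, exponential weights with our step size has regret at most $E_1=K\sqrt{(M/2)\log|\Theta|}$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Averaging over the types of the comparison policy, as in (5), gives
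$$\sum_m(c_m+\Lambda_m\varphi_m)\le\min_\theta\sum_ml_m(\theta)+E_1\le\sum_m(c^\circ+\Lambda_m\varphi^\circ)+E_1.$$
The minimizing property in step 2a gives, almost surely,
$$\Lambda_m(\varphi^\circ-\varphi_m)\le\mu_m\big(\psi(\varphi^\circ)-\psi_m\big).$$
Projected gradient ascent on $[0,\bar\mu]$, with gradients bounded by $\Psi$ and our step size, has regret at most $E_2=\bar\mu\Psi\sqrt M$ (Zinkevich, 2003). Thus
$$M\bar\mu\,(\bar\psi-B)_+\le\sum_m\mu_m(\psi_m-B)+E_2.$$
Combining the three inequalities,
$$MS_\alpha\le\sum_mc^\circ+\sum_m\mu_m\big(\psi(\varphi^\circ)-B\big)+E_1+E_2 .$$
The multiplier $\mu_m$ is nonnegative and independent of $X_m$, so the second sum has nonpositive mean. Hence
$$\mathbf ES_\alpha\le\mathbf Ec^\circ+(E_1+E_2)/M.\tag{10}$$

*The selected run.* Since $\kappa_\alpha(\bar\psi)\le\kappa+(\bar\psi-B)_+$, the muting in step 4 adds at most $\bar\mu(\bar\psi-B)_+$ to the clipped loss. Therefore
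$$\int c_{\hat\pi}f\le\min_\alpha S_\alpha+\max_\alpha\frac1M\sum_m\Big(\int c_mf-c_m(X_m)\Big).$$
In each run the summands are martingale differences with conditional range at most $K$. By Hoeffding's lemma, the maximum has mean at most $K\delta\sqrt{(\log N)/2}$. Together with (6), (9) and (10), this gives
$$\mathbf E\mathcal J_f(\hat\pi)\le\mathcal J^\star(r)+T(R)+K\delta\Big(\sqrt{\tfrac12\log|\Theta|}+1+\frac{3+2\log N+\Psi}\kappa+\sqrt{\tfrac12\log N}\Big).$$
Since $M\ge5$, the first term in parentheses is at most $\sqrt{d\log M}$. The others sum to at most $9\kappa^{-1}\log M$. ∎

**Remark (Interpretation).** Take $\tau=M^{-1/2}\log M$ and $R=M^{1/8}$. Then both remainders vanish for every $f\in\mathcal F$, uniformly in $\eta$. For sub-Gaussian $f$, including finite Gaussian mixtures, take $R^2$ to be a large multiple of $\log M$. The remainder in (b) is then $O(M^{-1/2}\log^2M)$. Safety holds whatever $R$ is chosen. If the receiver outputs zero after a collision, accounting for overload adds at most $\eta\,\mathbf E\|X\|^2$ to the expected error.

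In the analogy with channel coding, $\mathcal J^\star(0)$ plays the role of capacity. The curve $r\mapsto\mathcal J^\star(r)$ corresponds to the reliability function, and $\mathcal J^\star(\infty)$ to the zero-error capacity.

By (5), applied to a random schedule, the whole curve lies at or below $q\sigma^2$. A common threshold cannot follow it.

**Proposition 6.** *Suppose an $\eta$-safe learner always outputs a single rule $\mathbf 1(\|x-\hat\theta\|^2>\hat\lambda)$, with $\hat\lambda\in[0,\infty]$. Then, under every $f\in\mathcal F$ and with probability at least $1-\eta q^{-M}$, the rule never transmits and its NMSE is at least $\sigma^2$.*

*Proof.* Fix $\kappa'\in(\kappa,1)$ and a unit vector $e_1$. Let $g_j=(1-\kappa')f+\kappa'\mathcal N(je_1,I)$. Then $\mathbf P_{g_j}\ge(1-\kappa')^M\mathbf P_f$. Any rule with $\hat\lambda<\infty$ overloads the channel under $g_j$ for all large $j$. Fatou's lemma gives $(1-\kappa')^M\mathbf P_f(\hat\lambda<\infty)\le\eta$. Let $\kappa'\downarrow\kappa$. ∎

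## 6. Numerical results

Let $X\sim\mathcal N(0,1)$, and choose $z$ with $\mathbf P(|X|\le z)=q$. For the constant price $z^2$, the infimum in (3) is attained at $\theta=0$, by symmetry and unimodality. Together with (5), this gives $\mathcal J^\star(0)=\mathbf E[X^2\mathbf 1(|X|\le z)]$. We compute $\mathcal J^\star(\infty)$ from Theorem 3(a) and the quantization errors tabulated by Max (1960).

| $\kappa$ | Known density, $\mathcal J^\star(0)$ | No overload, $\mathcal J^\star(\infty)$ | Fixed schedule | Common threshold, $\eta=0$ |
|---|---|---|---|---|
| 1/4 | 0.276 | 0.591 | 0.750 | 1 |
| 1/2 | 0.0713 | 0.182 | 0.500 | 1 |
| 3/4 | 0.00835 | 0.0294 | 0.250 | 1 |
| 7/8 | 0.00103 | 0.00432 | 0.125 | 1 |

At $\kappa=7/8$, the optimal rank policy has about $1/29$ of the error of a schedule, and its mean-field load is just as certain.

For $X\sim\mathcal N(m,\Sigma)$, an optimal two-point quantizer lies on the first principal axis (Flury, 1990). Theorem 3(a) then gives
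$$\mathcal J^\star(\infty)=(1-\kappa)\operatorname{tr}\Sigma-\frac{2\kappa}\pi\lambda_{\max}(\Sigma)\qquad\text{for }\kappa\le\tfrac12.$$
In particular, the sign policy of the introduction is optimal. As $\kappa\to1$, Theorem 3(b) shows that the Gaussian ratio $\mathcal J^\star(\infty)/\mathcal J^\star(0)$ tends to $(1+2/d)^{1+d/2}$. This equals $3\sqrt3$ for $d=1$ and decreases to $e$ as $d$ grows.

## 7. Conclusions and future work

In the mean-field regime, a population of sensors can hold its load at capacity under every distribution and still make silence informative. The data are then needed only to place the estimates. The optimal placement solves the fractional $k$-means problem, and for log-concave densities the loss is at most a constant factor. When some risk is acceptable, it enters the Lagrangian only through the allowed ratio between the arithmetic and geometric means of the price.

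Several questions remain. We have not found the best constant in Theorem 4. Algorithm 1 is exponential in the dimension. For fixed $\eta>0$, the remainders in Theorem 5 are too large to identify the second-order term of the error. Finally, rank policies keep their load under arbitrary correlation, but we have not determined the best policy when the receiver can exploit that correlation.

## References

- A. Bennouna and B. Van Parys (2021). Learning and decision-making with data: optimal formulations and phase transitions. arXiv:2109.06911.
- P. Bizeul (2025). The slicing conjecture via small ball estimates. arXiv:2501.06854.
- S. Brazitikos and E. Milman (2026). Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- M. Charikar, S. Guha, É. Tardos and D. Shmoys (2002). A constant-factor approximation algorithm for the k-median problem. *J. Comput. Syst. Sci.* 65.
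- F. Chazal, D. Cohen-Steiner and Q. Mérigot (2011). Geometric inference for probability measures. *Found. Comput. Math.* 11.
- N. Dafnis and G. Paouris (2010). Small ball probability estimates, ψ₂-behavior and the hyperplane conjecture. *J. Funct. Anal.* 258.
- N. Elkayam and M. Feder (2020). One shot approach to lossy source coding under average distortion constraints. arXiv:2001.03983.
- B. Flury (1990). Principal points. *Biometrika* 77.
- M. Fradelizi (1997). Sections of convex bodies through their centroid. *Arch. Math.* 69.
- X. Gao, E. Akyol and T. Başar (2018). On remote estimation with multiple communication channels. arXiv:1804.02609.
- Y. Gou and C. Long (2026). The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858.
- S. Graf and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Springer.
- J. Honda and A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
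- B. Klartag and J. Lehec (2024). Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044.
- H. Luschgy and G. Pagès (2008). Functional quantization rate and mean regularity of processes with an application to Lévy processes. *Ann. Appl. Probab.* 18.
- M. Mahdavi, R. Jin and T. Yang (2012). Trading regret for efficiency: online convex optimization with long term constraints. *JMLR* 13.
- J. Max (1960). Quantizing for minimum distortion. *IRE Trans. Inf. Theory* 6.
- A. Molin and S. Hirche (2012). Event-triggered estimation of linear systems: an iterative algorithm and optimality properties. arXiv:1203.4980.
- B. Van Parys, P. Mohajerin Esfahani and D. Kuhn (2021). From data to decisions: distributionally robust optimization is optimal. *Management Science* 67.
- M. Vasconcelos (2021). Learning distributed channel access policies for networked estimation: data-driven optimization in the mean-field regime. arXiv:2112.05837.
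- M. Vasconcelos and N. Martins (2017). Optimal estimation over the collision channel. *IEEE Trans. Autom. Control* 62.
- V. Vovk (2012). Conditional validity of inductive conformal predictors. *ACML*.
- I. Waudby-Smith and A. Ramdas (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.
- S. Wilks (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12.
- X. Zhang, M. Vasconcelos, W. Cui and U. Mitra (2020). Distributed remote estimation over the collision channel with and without local communication. arXiv:2005.11438.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
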